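# CONFIDENCE BOUNDS BELOW THE WORST-CASE ERROR FOR ROTATED SPHERICAL SAMPLING SCHEMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $d=n-1$. On $S^{n-1}$, Bayesian quadrature with a Sobolev kernel of order $s'>d/2$ is known to have worst-case error $O(h^s\rho^{s'-s})$ in $\mathbb H^s$ for $d/2<s\le s'$, where $h$ is the fill distance and $\rho$ the mesh ratio. We extend this estimate to all confidence levels $1-\alpha$ when a fixed design of $N$ points is given one uniformly random rotation. For every design, $0\le s\le s'$ and fixed $\alpha>0$, the exponent of $h$ increases by $(n-2)/2$, and that of $\rho$ decreases by the same amount or vanishes. For $n\ge3$ this power of $h$ is sharp over quasi-uniform designs, but suitable designs attain the root mean square error $O(N^{-s/d-1/2})$, the best order for any rotated rule. For $d/2<s\le s'$ we show that the smallest attainable half-width is, up to logarithmic factors,
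$$N^{-s/d}\min\{1,\;N^{-1/2}+\alpha^{-1/2}N^{-1+1/(2d)}\}.$$
This holds for $0<\alpha\le1/4$ if $n\in\{2,3\}$, and for $1/N\le\alpha\le1/4$ if $n\ge4$. The results are applied to the Nucleator for convex bodies in $\mathbb R^3$.

Keywords: Bayesian quadrature; Confidence bounds; Nucleator; Random rotations; Stereology.

## 1. INTRODUCTION

We study the approximation of
$$I(f)=\int_{S^{n-1}}f(u)\,\mathscr H^{n-1}(du)$$
by the estimator
$$\widehat V_w(f;RX)=\sum_{x\in X}w_xf(Rx).\tag{1.1}$$
Here $X\subset S^{n-1}$ is a fixed set of $N\ge2$ points, called the design, $w$ is a vector of real weights, and $R$ is a uniformly random rotation. Throughout, $d=n-1$. In stereology, (1.1) arises in the Nucleator (Gundersen, 1988), which estimates a volume from radial measurements.

Dare (2026) considered the Bayesian weights $W_*^{s'}$ of the Sobolev space $\mathbb H^{s'}$ and their normalization $W_0^{s'}$. Theorem 2.1 and Corollary 2.2 of that paper bound the worst-case error of both rules by
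$$e_s(X,w)\le C\,h_X^s\rho_X^{s'-s},\qquad d/2<s\le s',\tag{1.2}$$
where $h_X$ is the fill distance and $\rho_X$ the mesh ratio. The variance bounds and the 95% interval given there are also based on $e_s(X,w)$.

The estimate (1.2) builds on Narcowich *et al.* (2007); see also Fuselier *et al.* (2014) and Kanagawa *et al.* (2020). For $s=s'$, Krieg and Sonnleitner (2022) found the exact order of the worst-case error of every design. No worst-case bound can decay faster than $N^{-s/d}$. This also limits the bounds for random designs in Bandoni *et al.* (2026), which hold uniformly in the integrand.

Unrestricted Monte Carlo methods gain a factor $N^{-1/2}$ (Bakhvalov, 1959). On Euclidean domains, and for integer $s>d/2$, their optimal half-width at level $1-\alpha$ is of order $N^{-s/d}\min\{1,(\log(1/\alpha)/N)^{1/2}\}$ (Kunsch and Rudolf, 2019). Those methods use a number of independent points proportional to $N$, whereas (1.1) uses one rotation. A formula for the variance of (1.1) is due to Pilleboue *et al.* (2015) and Kazhdan *et al.* (2015). We are not aware of earlier work showing that one rotation of a fixed design can attain the Monte Carlo order, or determining how the half-width then depends on $\alpha$.

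We regard (1.2) as the case $\alpha=0$ of a family of confidence bounds. Theorem 3.1 contains (1.2). For $n\ge3$ and fixed $\alpha>0$ it improves the order for every design, and it allows all $0\le s\le s'$. Theorem 3.4 gives designs that do better still, and Theorem 3.5 gives lower bounds for all designs and weights. On $S^2$, with bounded mesh ratio and $1<s\le s'$, the half-widths for the unit ball of $\mathbb H^s$ compare as follows.

| | Order of the 95% half-width |
|---|---|
| Upper bound from (1.2) | $N^{-s/2}$ |
| Upper bound for all such designs, attained by some | $N^{-s/2-1/4}$ |
| Best designs | $N^{-s/2-1/2}$ |

Section 2 contains the deterministic estimates. Section 3 treats rotational designs, applies the bounds to the Nucleator, and closes with the proof of Theorem 3.4.

## 2. ESTIMATES IN A DETERMINISTIC FRAMEWORK

Unless stated otherwise, $n\ge2$, $s'>d/2$ and $0\le s\le s'$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n,s,s'$, and $a\asymp b$ if also $b\lesssim a$. Put
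$$\sigma=s+\frac{d-1}2,$$
and note that $\sigma<2s'$.

Let $\omega=I(1)$, let $d_S$ be geodesic distance, and let $B(z,r)$ be the open cap of radius $r$ about $z$. A set is *$r$-separated* if its distinct points have distance at least $r$. The fill distance is $h_X=\max_ud_S(u,X)$, the separation radius $q_X$ is half the least distance between points of $X$, and $\rho_X=h_X/q_X\ge1$.

For the following background, see Atkinson and Han (2012). The space $\mathbb Y_k$ of real spherical harmonics of degree $k$ has dimension $M_k\asymp(1+k)^{d-1}$ and reproducing kernel $(M_k/\omega)P_k(x\cdot y)$, where $P_k(1)=1$. The mean of $p\in\mathbb Y_k$ over the points at distance $\theta$ from $y$ is $P_k(\cos\theta)p(y)$. We write $\Pi_L=\bigoplus_{k\le L}\mathbb Y_k$, and $f_k$ for the projection of $f$ onto $\mathbb Y_k$. With $\lambda_k=k(k+d-1)$, the norm of $\mathbb H^t$ is given by
$$\|f\|_t^2=\sum_{k\ge0}(1+\lambda_k)^t\|f_k\|_{L^2}^2 .$$
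It is log-convex in $t$. For $\mathcal L=(1-\Delta)^{s'}$ we have $\langle f,g\rangle_{s'}=\langle\mathcal Lf,g\rangle_0$.

We use four standard facts.

**(F1)** If $g\in\mathbb H^{s'}$ vanishes on a finite set of fill distance at most $\delta$, then $\|g\|_0\lesssim\delta^{s'}\|g\|_{s'}$ (Krieg and Sonnleitner, 2022, Thm. 1 with $p=q=2$). For $\delta\ge1/2$ this inequality holds trivially for every $g$.

**(F2)** If $t>d/2$ and $Y$ is $r$-separated, then
$$\sum_{y\in Y}g(y)^2\le C_{n,t}\,r^{-d}\big(\|g\|_0^2+r^{2t}\|g\|_t^2\big).$$
This is the Sobolev embedding, rescaled to disjoint caps and summed.

**(F3)** For $0<r\le\pi$ there are smooth bumps $b_y$, supported in $B(y,r/2)$, with $b_y(y)=1$ and $I(b_y)=0$, such that
$$\Big\|\sum_{y\in Y}c_yb_y\Big\|_t\le C_{n,t}\,r^{d/2-t}|c|$$
for $r$-separated $Y$ and $t\ge0$. Here $|c|$ is the Euclidean norm. For even $t$ this follows from scaling and disjointness of the supports, and for other $t$ from log-convexity.

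**(F4)** Uniformly for $1/k\le\theta\le\pi-1/k$, and with $c_k\asymp1$,
$$P_k(\cos\theta)=\frac{c_k}{(k\sin\theta)^{(d-1)/2}}\Big[\cos\Big(\big(k+\tfrac{d-1}2\big)\theta-\tfrac{(d-1)\pi}4\Big)+O\Big(\frac1{k\sin\theta}\Big)\Big]$$
(Szegő, 1975, Thm. 8.21.13).

A single harmonic satisfies a stronger inequality than (F2). It is a spherical case of the localized eigenfunction estimates of Sogge (2016).

**Lemma 2.1.** *Let $Y$ be $r$-separated, $r\le\pi$, $k\ge1/r$ and $p\in\mathbb Y_k$. Then $\sum_{y\in Y}p(y)^2\lesssim r^{-1}M_k\|p\|_0^2$.*

*Proof.* The mean value property and Jensen's inequality give
$$\int_{B(y,r/2)}p^2\gtrsim p(y)^2\int_0^{r/2}P_k(\cos\theta)^2\sin^{d-1}\theta\,d\theta .$$
It suffices to show that the last integral is $\gtrsim rk^{1-d}$. If $kr$ exceeds a large constant, apply (F4) on $[r/4,r/2]$. Otherwise use that $P_k(\cos\theta)\ge1/2$ on $[0,1/(2k)]$, by Bernstein's inequality. □

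The *error measure* of a rule is $\mu(f)=I(f)-\sum_xw_xf(x)$. Let $\mu_k\in\mathbb Y_k$ represent its restriction to $\mathbb Y_k$, and put
$$e_s(X,w)=\sup_{\|f\|_s\le1}|\mu(f)|\quad(s>d/2),\qquad v_s(X,w)=\sup_{k\ge0}\frac{\|\mu_k\|_0}{M_k^{1/2}(1+\lambda_k)^{s/2}} .$$
Section 3 identifies $v_s$ as the root mean square error under rotation.

The weights $w=W_*^{s'}$ minimize $e_{s'}(X,w)$, and the resulting rule integrates the interpolant built from the reproducing kernel of $\mathbb H^{s'}$. Denote its error measure by $\mu^X$, and let $u^X$ be the constant $1$ minus its interpolant. Then
$$\mu^X(f)=\langle u^X,f\rangle_{s'},\qquad u^X|_X=0.\tag{2.1}$$
Moreover $\sum_xw_x=\|1-u^X\|_{s'}^2\le\omega$, and this sum is $\gtrsim1$ because $1-u^X=1$ on $X$. The normalized weights are $W_0^{s'}=c_XW_*^{s'}$ with $c_X=\omega/\sum_xw_x\asymp1$. As observed by Dare (2026), their error at $f$ is $c_X\mu^X(f-f_0)$. It is therefore enough to prove the upper bounds below for $W_*^{s'}$.

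Krieg and Sonnleitner (2022, Thm. 2) proved that
$$\|u^X\|_{s'}\asymp\Theta_Xh_X^{s'},\qquad\text{where}\quad\Theta_X^2=\frac1\omega\int_{S^{n-1}}\Big(\frac{d_S(\cdot,X)}{h_X}\Big)^{2s'}\le1.\tag{2.2}$$
We combine this with separate estimates in three ranges of degrees. The lowest range uses the doubling argument of Schaback (1999).

**Theorem 2.2.** *For every design $X$ and $w\in\{W_*^{s'},W_0^{s'}\}$,*
$$v_s(X,w)\lesssim\Theta_X\,h_X^{\sigma}\rho_X^{(s'-\sigma)_+}.$$
*If $s>d/2$, then also $e_s(X,w)\lesssim\Theta_Xh_X^s\rho_X^{s'-s}$.*

*Proof.* We omit $X$ from the notation and put $e=\|u\|_{s'}$. By (2.1), $\mu_k=(1+\lambda_k)^{s'}u_k$, and (F1) gives $\|u\|_0\lesssim h^{s'}e$. Hence
$$\|\mu_k\|_0\lesssim e\,(1+k)^{s'}\min\{1,h(1+k)\}^{s'}.\tag{2.3}$$
The $k$th term in $v_s$ is thus $\lesssim e\,t^{s'-\sigma}\min\{1,ht\}^{s'}$ with $t=1+k$. This function increases for $t\le1/h$ and is monotone afterwards. For $k<1/q$ it is therefore $\lesssim e\max\{h^{\sigma-s'},q^{\sigma-s'}\}$.

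Next take $g=\sum_xw_xb_x$ in (F3), with $r=q$. Then $|w|^2=-\mu(g)\le e\|g\|_{s'}$, so
$$|w|\lesssim e\,q^{d/2-s'}.\tag{2.4}$$
For $k\ge1/q$, Lemma 2.1 gives $\|\mu_k\|_0\lesssim|w|q^{-1/2}M_k^{1/2}$, so the $k$th term is $\lesssim e\,q^{\sigma-s'}$. The first claim now follows from (2.2).

For the second, let $f^-=\sum_{k\le1/q}f_k$ and $f^+=f-f^-$. Then $|\mu(f^-)|\le e\|f^-\|_{s'}\lesssim e\,q^{s-s'}\|f\|_s$. Since $I(f^+)=0$ and $\|f^+\|_0\le q^s\|f\|_s$, (F2) and (2.4) give the same bound for $|\mu(f^+)|$. Apply (2.2) again. □

We also need to know that a local change of the design has a nearly local effect on the weights. For integer orders, related decay estimates appear in Hangelbroek *et al.* (2010) and Fuselier *et al.* (2014). To cover real $s'$ we use commutators, in the spirit of Jaffard (1990).

For $0<r\le1/4$, call a set *$r$-regular* if it is $r$-separated and has fill distance at most $3r$. Put
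$$\gamma_z(x)=(1+d_S(x,z)/r)^{-2d},\qquad\kappa=4s'+3d.$$

**Lemma 2.3.** *(a) The Bayesian weights of an $r$-regular set satisfy $|w_x|\lesssim r^d$.*

*(b) Let $X,X'$ be $r$-regular sets that coincide outside $B(z,Jr)$, where $J\ge1$. Then $D=u^X-u^{X'}$ and the discrete measure $\vartheta=\mu^X-\mu^{X'}$ satisfy*
$$\int\frac{D^2}{\gamma_z}\lesssim J^\kappa r^{4s'+d},\qquad\sum_{y\in X\cup X'}\frac{\vartheta(\{y\})^2}{\gamma_z(y)}\lesssim J^\kappa r^{2d}.$$

*Proof.* For $\delta>0$ put $\|g\|_*=\|g\|_{s'}+\delta^{-s'}\|g\|_0$, and let $\psi$ be any Cartesian coordinate of $x\mapsto(x-z)/\delta$. We first show that, for $1\le j\le d$,
$$\big|\langle\psi^jg_1,g_2\rangle_{s'}-\langle g_1,\psi^jg_2\rangle_{s'}\big|\lesssim\|g_2\|_*\sum_{i<j}\|\psi^ig_1\|_*.\tag{2.5}$$
Let $\mathcal L_0=\mathcal L$ and $\mathcal L_m=[\psi,\mathcal L_{m-1}]$, so that
$$\psi^j\mathcal L=\sum_{m=0}^j\binom jm\mathcal L_m\psi^{j-m}.$$
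By Seeley (1967), $\mathcal L$ is a pseudodifferential operator of order $2s'$. Commutation with a smooth function lowers the order by one. Hence $\delta^m\mathcal L_m$, which does not depend on $z$ or $\delta$, defines a bounded bilinear form on $\mathbb H^{s'-m/2}$. As $m\le d<2s'$, log-convexity gives $\|g\|_{s'-m/2}\le\delta^{m/2}\|g\|_*$. This proves (2.5).

We shall also use that $(1+d_S(\cdot,z)/\delta)^{2d}\asymp1+\sum\psi^{2d}$, where the sum runs over the $n$ coordinates.

(a) Take $z\in X$ and $\delta=r$. Let $\chi$ be the interpolant of $b_z$, so that $w_z=I(\chi)$. Interpolation is an orthogonal projection in $\mathbb H^{s'}$. Thus (F3), and (F1) applied to $\chi-b_z$, give $\|\chi\|_*\lesssim r^{d/2-s'}$.

For $j\ge1$ the function $\psi^j\chi$ vanishes on $X$. Consequently $\langle\chi,\psi^{2j}\chi\rangle_{s'}=0$, and $\|\psi^j\chi\|_*\lesssim\|\psi^j\chi\|_{s'}$ by (F1). Using (2.5) with $g_1=\chi$ and $g_2=\psi^j\chi$, we obtain by induction that $\|\psi^j\chi\|_*\lesssim r^{d/2-s'}$ for $j\le d$. Hence $\int\chi^2/\gamma_z\lesssim r^d$. Since $\int\gamma_z\lesssim r^d$, the Cauchy–Schwarz inequality proves (a).

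(b) Take $\delta=Jr$ and $Y=X\cap X'$. If $\delta\le1/2$, then $Y$ has fill distance at most $7\delta$. So in all cases (F1) gives $\|g\|_*\lesssim\|g\|_{s'}$ for $g$ vanishing on $Y$, and in particular for $g=\psi^jD$.

The set $(X\cup X')\setminus Y$ has $O(J^d)$ points, and $|\psi|\le1$ on it. By (a), and (F2) for a single point,
$$|\langle D,\psi^{2j}D\rangle_{s'}|=|\vartheta(\psi^{2j}D)|\lesssim\delta^d\|D\|_\infty\lesssim\delta^{s'+d/2}\|D\|_* .$$
The case $j=0$, followed by induction with (2.5), yields
$$\|\psi^jD\|_*\lesssim\delta^{s'+d/2},\qquad0\le j\le d.\tag{2.6}$$
Since $1/\gamma_z\le J^{2d}(1+d_S(\cdot,z)/\delta)^{2d}$, the first estimate follows.

For $y\in Y$, the bump $b_y$ of scale $r$ vanishes at all other points of $X\cup X'$. With $g=\sum_{y\in Y}c_yb_y$, we get from (2.5), (2.6) and (F3) that
$$\Big|\sum_{y\in Y}c_y\psi(y)^j\vartheta(\{y\})\Big|=|\langle D,\psi^jg\rangle_{s'}|\lesssim\delta^{s'+d/2}r^{d/2-s'}|c|.$$
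Thus $\sum_{y\in Y}\psi(y)^{2j}\vartheta(\{y\})^2\lesssim J^{2s'+d}r^{2d}$ for $j\in\{0,d\}$. This gives the second estimate for the sum over $Y$. By (a), the remaining points contribute $O(J^{3d}r^{2d})$. □

## 3. IMPLICATIONS FOR ROTATIONAL DESIGNS

Let $R$ have the Haar distribution $\nu$ on $\mathrm{SO}(n)$. The Bayesian weights of $RX$ are those of $X$. The error of (1.1) is
$$E_f(R)=I(f)-\widehat V_w(f;RX)=\mu(f\circ R).$$
Since each $Rx$ is uniformly distributed, $f\mapsto E_f$ is a bounded map from $L^2(S^{n-1})$ to $L^2(\nu)$. Schur orthogonality, or a direct computation if $n=2$, gives
$$\mathbb E_RE_f^2=\sum_{k\ge0}\frac{\|\mu_k\|_0^2\,\|f_k\|_0^2}{M_k};\tag{3.1}$$
see Kazhdan *et al.* (2015). Hence $v_s(X,w)^2=\sup_{\|f\|_s\le1}\mathbb E_RE_f^2$.

Define the *half-width at level $1-\alpha$* by
$$e_{s,\alpha}(X,w)=\inf\{t\ge0:\ \nu(|E_f|>t)\le\alpha\text{ whenever }\|f\|_s\le1\}.$$
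The interval $\widehat V_w(f;RX)\pm e_{s,\alpha}(X,w)\|f\|_s$ contains $I(f)$ with probability at least $1-\alpha$. For $s>d/2$ we have $e_{s,\alpha}\le e_{s,0}=e_s$.

**Theorem 3.1** (All designs)**.** *Let $n\ge2$, $s'>d/2$, $0\le s\le s'$ and $w\in\{W_*^{s'},W_0^{s'}\}$. For every design $X$ and $0<\alpha<1$,*
$$e_{s,\alpha}(X,w)\le\frac{v_s(X,w)}{\sqrt\alpha}\lesssim\frac{\Theta_X}{\sqrt\alpha}\,h_X^{\,s+(n-2)/2}\,\rho_X^{\,(s'-s-(n-2)/2)_+}.$$
*If $s>d/2$, then also $e_{s,\alpha}(X,w)\lesssim\Theta_Xh_X^s\rho_X^{s'-s}$ for $0\le\alpha<1$.*

*Proof.* Combine (3.1), Markov's inequality and Theorem 2.2. □

For $s=s'$, comparison with (2.2) shows that the root mean square error of every design is $\lesssim h_X^{(n-2)/2}$ times its optimal worst-case error. For $s'\le s+(n-2)/2$, the first bound is free of the mesh ratio.

Our lower bounds rely on a lemma that trades the size of an error against its probability.

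**Lemma 3.2.** *Let $X$ and $w$ be arbitrary. If $\|g\|_s\le1$ and $\nu(|E_g|\ge t)\ge\beta>0$, then $e_{s,\alpha}(X,w)\gtrsim t\min\{1,\sqrt{\beta/\alpha}\}$ for $0<\alpha\le1/4$.*

*Proof.* Choose $A\subset\{|E_g|\ge t\}$ with $\nu(A)=\beta$. Put $m=\lceil4\alpha/\beta\rceil$ and $b=\min\{1,m\beta\}\ge4\alpha$. Let $f=\sum_{j=1}^m\varepsilon_j\,g\circ Q_j$, with independent uniform signs $\varepsilon_j$ and rotations $Q_j$. Then $E_f(R)=\sum_j\varepsilon_jE_g(Q_jR)$.

The set $U=\bigcup_jQ_j^{-1}A$ satisfies $\nu(U)\le b$ and $\mathbb E\nu(U)=1-(1-\beta)^m\ge0.6b$. For $R\in U$, conditioning on all signs but one shows that $|E_f(R)|\ge t$ with probability at least $1/2$. So $\nu(U\cap\{|E_f|\ge t\})$ lies in $[0,b]$ and has mean at least $0.3b$. It therefore exceeds $b/4$ with probability at least $0.05$.

On the other hand, $\mathbb E\|f\|_s^2\le m$, so $\|f\|_s>5\sqrt m$ has probability at most $0.04$. Some realization thus has $\|f\|_s\le5\sqrt m$ and $\nu(|E_f|\ge t)>\alpha$. □

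**Proposition 3.3.** *Let $n\ge3$. There are designs with $\rho_X\lesssim1$ and arbitrarily small $h_X$ such that, for $w\in\{W_*^{s'},W_0^{s'}\}$,*
$$e_{s,\alpha}(X,w)\asymp\alpha^{-1/2}h_X^{\,s+(n-2)/2},\qquad h_X^{(n-2)/2}\le\alpha\le1/4.$$

*Proof.* Fix a pole $o$ and a large $k$. Put $\beta=k^{-(d-1)/2}$ and $F(x)=P_k(x\cdot o)$. By (F4) and the intermediate value theorem, there is $c_0>0$, depending only on $n$, such that the level set $\{F=c_0\beta\}$ has fill distance $O(1/k)$. Let $X$ be a maximal $1/k$-separated subset of it. Then $h_X\asymp q_X\asymp1/k$ and $|\mu(F)|=c_0\beta\sum_xw_x\asymp\beta$. Also $\|\mu_k\|_0\lesssim1$, by (2.2) and (2.3).

Let $p(x)=\operatorname{Re}(x_1+ix_2)^k=\cos^k\theta\cos k\varphi$, where $\theta$ is the distance to the great circle in the $x_1x_2$-plane and $\varphi$ is the longitude. Then $p\in\mathbb Y_k$ and $\|p\|_0^2\asymp\beta$. Furthermore $p\gtrsim1$ on the set $G=\{\theta\le k^{-1/2},\ \cos k\varphi\ge1/2\}$, whose measure is $\asymp\beta$.

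Averaging over the rotations that fix $o$ gives $\mathbb E_R[E_p\mid Ro]=p(Ro)\mu(F)$. Conditionally on $Ro\in G$, the variable $|E_p|$ therefore has mean $\gtrsim\beta$. By (3.1), its conditional second moment is $\lesssim\beta^2$. The Paley–Zygmund inequality yields $\nu(|E_p|\ge c\beta)\gtrsim\beta$ for a constant $c>0$. As $\|p\|_s\asymp k^s\beta^{1/2}$, Lemma 3.2 gives the lower bound. The upper bound is Theorem 3.1. □

These designs perform poorly because they resonate with one degree. We now construct designs without such resonances, by a variant of random sequential packing.

Let $0<r\le1/4$, and let $\eta_1,\eta_2,\dots$ be independent Poisson processes with intensity measure $r^{-d}\mathscr H^{n-1}$. Starting from $X_0=\emptyset$, put
$$U_j=S^{n-1}\setminus\bigcup_{x\in X_j}B(x,2r),$$
$$X_j=X_{j-1}\cup\{y\in\eta_j:\ \eta_j\cap B(y,r)=\{y\},\ B(y,r)\cap U_{j-1}\ne\emptyset\}.\tag{3.2}$$
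The design $X=\bigcup_jX_j$ is drawn once and then kept fixed, so the probabilities defining $e_{s,\alpha}$ refer to the rotation alone. Write
$$\Psi(N,\alpha)=N^{-s/d}\min\big\{1,\ N^{-1/2}+\alpha^{-1/2}N^{-1+1/(2d)}\big\}.$$

**Theorem 3.4** (Designs of Monte Carlo order)**.** *Let $n\ge2$, $s'>d/2$ and $0\le s\le s'$. Almost surely, the design given by (3.2) has $N\asymp r^{-d}$ points and $\rho_X\le4$. With probability $1-O(r)$ it has the following properties for $w\in\{W_*^{s'},W_0^{s'}\}$.*

*(i) If $n\ge3$, then $v_s(X,w)\lesssim N^{-s/d-1/2}$. Hence $e_{s,\alpha}(X,w)\lesssim\alpha^{-1/2}N^{-s/d-1/2}$ for all $0<\alpha<1$.*

*(ii) If $s>d/2$, then $e_{s,\alpha}(X,w)\lesssim(\log N)^{\kappa+2}\,\Psi(N,\alpha)$ for all $0<\alpha<1$.*

The proof is given at the end of the paper. We first show that little room is left for improvement.

**Theorem 3.5** (Lower bounds)**.** *Let $n\ge2$, $s\ge0$ and $0<\alpha\le1/4$. Every design of $N$ points, with any real weights, satisfies $e_{s,\alpha}(X,w)\gtrsim N^{-s/d-1/2}$. If $n\le3$ or $\alpha\ge1/N$, then*
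$$e_{s,\alpha}(X,w)\gtrsim\Psi(N,\alpha).$$

*Proof.* Let $L\asymp N^{1/d}$ be the least integer with $\dim\Pi_L\ge2N$. Let $(p_j)$ be an orthonormal basis of $\{p\in\Pi_L:p|_X=0\}$, and put $F=(\omega/\dim\Pi_L)\sum_jp_j^2\in\Pi_{2L}$. Then $0\le F\le1$ by the addition theorem, and $\mu(F)=I(F)\ge\omega/2$. Hence
$$\sum_{k\le2L}\|\mu_k\|_0^2\ge\omega/4.\tag{3.3}$$

First let $f$ be a standard Gaussian vector in $\Pi_{2L}$. For each $R$, the variable $E_f(R)$ is centered normal with variance at least $\omega/4$. For a small constant $c$, the mean of $\nu(|E_f|\ge c)$ is thus at least $0.9$, and this measure exceeds $1/4$ with probability at least $0.65$. Also $\|f\|_0^2\le2\dim\Pi_{2L}$ with probability at least $1/2$. A realization with both properties proves the first claim.

Next let $f(x)=\sum_{k\le2L}\mu_k(z)P_k(x\cdot z)$. Then
$$E_f(R)=\omega\sum_{k\le2L}\frac{\mu_k(z)\mu_k(R^{-1}z)}{M_k},\qquad E_f(\mathrm{id})=\|f\|_0^2.$$
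Averaging over $z$ and using (3.3), we can choose $z$ with $\|f\|_0^2\gtrsim L^{1-d}$. The error is a polynomial of degree at most $2L$ in $R^{-1}z$. By Bernstein's inequality, its modulus is at least half its maximum on a cap of radius $1/(4L)$. Lemma 3.2 gives
$$e_{s,\alpha}\gtrsim L^{-s-(d-1)/2}\min\{1,(\alpha L^d)^{-1/2}\}.$$
Together with the first claim, this proves the second when $\alpha\ge1/N$ or $n=2$.

Finally let $n=3$. If $Q_t$ is the rotation by the angle $t$ about a fixed axis, then $t\mapsto E_F(RQ_t)$ is a trigonometric polynomial of degree at most $2L$. Apply Bernstein's inequality at a maximizer $R$ of $|E_F|$, for every axis. This shows that $|E_F|\ge\omega/4$ on a set of measure $\gtrsim L^{-3}$. Lemma 3.2 gives $e_{s,\alpha}\gtrsim L^{-s}\min\{1,(\alpha L^3)^{-1/2}\}$, and the first claim completes the proof. □

On $S^2$, for $s>1$ and up to logarithms, the best half-width therefore has three regimes:

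- It is $N^{-s/2-1/2}$ for $N^{-1/2}\le\alpha\le1/4$.
- It is $\alpha^{-1/2}N^{-s/2-3/4}$ for $N^{-3/2}\le\alpha\le N^{-1/2}$.
- It is $N^{-s/2}$, the order in (1.2), for $\alpha\le N^{-3/2}$.

We have not determined the logarithmic factors, the best order for $n\ge4$ and $\alpha<1/N$, or the best exponent of $\rho_X$ in Theorem 3.1.

We turn to the Nucleator. Let $K\subset\mathbb R^3$ be a convex body with radial function $\rho_K$ satisfying $0<a\le\rho_K\le b$. Its volume is $I(g)/3$, where $g=\rho_K^3$. Under an additional bound on second derivatives, Dare (2026, Prop. 3.3) shows that $g\in\mathbb H^2$. For bounded mesh ratio, (1.2) then gives the order $N^{-1}$. At a fixed level, Theorems 3.1 and 3.4 improve this to $N^{-5/4}$ and $N^{-3/2}$, respectively. Without the additional bound we have the following.

**Proposition 3.6.** *Let $n=3$, $s'\ge2$ and $w\in\{W_*^{s'},W_0^{s'}\}$. Uniformly over the convex bodies with $a\le\rho_K\le b$, the estimator $\frac13\widehat V_w(\rho_K^3;RX)$ has root mean square error $O(N^{-1})$ for designs of bounded mesh ratio. The error is $O(N^{-5/4})$ for designs satisfying Theorem 3.4(i) with $s=0$ and $s=2$.*

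*Proof.* Constants may here depend on $a$ and $b$. The function $\phi=1/\rho_K$ is the support function of the polar body, so it is $1/a$-Lipschitz. After smoothing by averages over rotations, we may assume that it is smooth. Convexity gives $\Delta\phi+2\phi\ge0$, and hence $\|\Delta\phi\|_{L^1}\le4I(\phi)$. By the chain rule, $\|\nabla g\|_\infty+\|\Delta g\|_{L^1}\lesssim1$. Consequently
$$\sum_k\lambda_k(1-e^{-t\lambda_k})\|g_k\|_0^2\le\|\Delta g\|_{L^1}\|g-e^{t\Delta}g\|_\infty\lesssim\sqrt t .$$
The choice $t=L^{-2}$ gives $\sum_{k\ge L}\|g_k\|_0^2\lesssim L^{-3}$ for all $L\ge1$. Splitting (3.1) at $L=\sqrt N$, we obtain $\mathbb E_RE_g^2\lesssim v_2^2L+v_0^2L^{-3}$. Now insert Theorem 2.2 or Theorem 3.4(i). □

It remains to prove Theorem 3.4. Step 1 is a stabilization argument of the kind used by Penrose and Yukich (2002). Step 5 uses Maurey's empirical method and chaining, as in the work on restricted isometries by Krahmer *et al.* (2014); see Führ and Gilles (2025) for group orbits. Here the random vector depends nonlinearly on the design, and Lemma 2.3 takes the place of independent coordinates.

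*Proof of Theorem 3.4.* In this proof $\mathbb P$ and $\mathbb E$ refer to the Poisson processes, $\mu=\mu^X$ and $\ell=\log(1/r)$.

**Step 1: geometry and local dependence.** Each $X_j$ is $r$-separated by (3.2). With probability bounded below in terms of $n$, the process $\eta_j$ has exactly one point in $B(z,r/2)$ and no other point in $B(z,3r/2)$. If $B(z,r/2)$ meets $U_{j-1}$, this point is accepted, and the cap then misses $U_j$. Covering by such caps, we find $c>0$ with
$$\mathbb P(U_j\cap B(z,tr)\ne\emptyset)\lesssim t^de^{-cj},\qquad t\ge1.\tag{3.4}$$
So almost surely some $U_j$ is empty, and $r/2\le q_X\le h_X\le2r$. This proves the first assertion.

Fix a maximal $r$-separated set $Z$, and partition the sphere into Borel cells $C_z\subset B(z,r)$, $z\in Z$. The inputs $\xi_z=(\eta_j\cap C_z)_{j\ge1}$ are independent. Change one $\xi_z$, and mark the resulting sets by primes. By induction, $X_j$ and $X_j'$ agree outside $B(z,3jr)$, while $U_j$ and $U_j'$ agree outside $B(z,(3j+2)r)$.

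Let $J$ be the first $j\ge1$ for which both $U_j$ and $U_j'$ miss the latter cap. Then $U_J=U_J'$. Later rounds use only Poisson points within $2r$ of this set, so they add the same points to both designs. Hence $X$ and $X'$ agree outside $B(z,3Jr)$. If $\xi_z$ is replaced by an independent copy, (3.4) gives $\mathbb EJ^\kappa\lesssim1$.

Choose $j_*\lesssim\ell$ such that $\Omega_0=\{U_{j_*}=\emptyset\}$ satisfies $\mathbb P(\Omega_0^c)\lesssim r^{2s'+d}$, and put
$$\widetilde X=X_{j_*}\cup(Z\cap U_{j_*}).$$
This set is $r$-regular for every input, and it equals $X$ on $\Omega_0$. A change of $\xi_z$ alters it only inside $B(z,(3j_*+2)r)$.

**Step 2: mean squares.** For a spherical polynomial $f$, let $f^-=\sum_{k\le1/r}f_k$ and $f^+=f-f^-$. Define the non-random quantities
$$A_z(f)=r^{4s'+d}\int\gamma_z(\mathcal Lf^-)^2+r^{2d}\sum_{y\in Z}\gamma_z(y)\sup_{B(y,r)}|f^+|^2,\qquad[f]^2=\sum_{z\in Z}A_z(f).$$
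In the setting of Lemma 2.3(b) we have $\vartheta(f^-)=\int D\,\mathcal Lf^-$. That lemma and the Cauchy–Schwarz inequality give
$$\vartheta(f)^2\lesssim J^\kappa A_z(f),\qquad\|\vartheta\|_{\mathrm{TV}}^2\lesssim J^\kappa r^{2d}.\tag{3.5}$$

Note that $\sum_z\gamma_z\asymp1$. Also, any choice of one point from each $B(y,r)$, $y\in Z$, splits into boundedly many $r$-separated sets. Lemma 2.1 and (F2) therefore give
$$[f]\lesssim\begin{cases}r^{d/2}(kr)^{2s'}\|f\|_0,&f\in\mathbb Y_k,\ 1\le k\le1/r,\\ r^{d-1/2}M_k^{1/2}\|f\|_0,&f\in\mathbb Y_k,\ k>1/r,\\ r^{s+d/2}\|f\|_s,&\text{any }f,\text{ if }s>d/2.\end{cases}\tag{3.6}$$
Conversely, $\|f\|_\infty\lesssim r^{-2s'-d}[f]$, because $\|f^-\|_\infty\lesssim\|\mathcal Lf^-\|_0$.

The law of $X$ is rotation invariant, so $\mathbb E\mu_k=0$ for $k\ge1$. Let $\vartheta^z$ be the change in $\mu$ caused by resampling $\xi_z$. The Efron–Stein inequality (Boucheron *et al.*, 2013, Thm. 3.1), applied to each coordinate of $\mu_k$, gives
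$$\mathbb E\|\mu_k\|_0^2\le\tfrac12\sum_z\mathbb E\|\vartheta_k^z\|_0^2 .$$
For $k\le1/r$, apply (3.5) and (3.6) to an orthonormal basis of $\mathbb Y_k$. For $k>1/r$, use $\|\vartheta^z_k\|_0^2\le(M_k/\omega)\|\vartheta^z\|_{\mathrm{TV}}^2$ and $\#Z\lesssim r^{-d}$. Since $\mathbb EJ^\kappa\lesssim1$, we obtain
$$\mathbb E\|\mu_k\|_0^2\lesssim M_kr^d\min\{1,kr\}^{4s'},\qquad k\ge1.\tag{3.7}$$

**Step 3: concentration.** Let $\mathcal F$ be a compact symmetric subset of some $\Pi_L$. Put $\Phi=\max_{f\in\mathcal F}\mu(f)$ and $[\mathcal F]=\max_{f\in\mathcal F}[f]$. We claim that
$$\mathbb P\big(\Omega_0\cap\{\Phi>\mathbb E\Phi+Ct\,\ell^\kappa[\mathcal F]\}\big)\le e^{-t^2},\qquad t\ge1.\tag{3.8}$$

We use Boucheron *et al.* (2013, Thm. 6.7), which states the following. Let $Y$ be a function of independent variables, and let $Y_z$ be its infimum over the $z$th variable. If $\sum_z(Y-Y_z)^2\le v$, then $\mathbb P(Y>\mathbb EY+t)\le e^{-t^2/(2v)}$.

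Take $Y=\max_{f\in\mathcal F}\mu^{\widetilde X}(f)$, and let $f$ be a maximizer. Step 1 and (3.5) give $(Y-Y_z)^2\lesssim\ell^\kappa A_z(f)$, so we may take $v\lesssim\ell^\kappa[\mathcal F]^2$. We have $Y=\Phi$ on $\Omega_0$. By Lemma 2.3(a), we always have $Y\lesssim\max_{\mathcal F}\|f\|_\infty\lesssim r^{-2s'-d}[\mathcal F]$. As $\Phi\ge0$, it follows that $\mathbb EY\le\mathbb E\Phi+C[\mathcal F]$. This proves (3.8).

**Step 4: proof of (i).** Here $d\ge2$. Since $s\le s'$, it suffices to show that, with probability $1-O(r)$,
$$\|\mu_k\|_0\lesssim M_k^{1/2}r^{d/2}\min\{1,(1+k)r\}^{s'}\quad\text{for all }k\ge0.\tag{3.9}$$
For $k=0$ this follows from (2.2) and (2.3), which give $\|\mu_0\|_0\lesssim r^{2s'}$.

For $1\le k\le r^{-5}$, apply (3.8) to the $L^2$ unit ball of $\mathbb Y_k$, with $t=\ell$. The total failure probability on $\Omega_0$ is at most $r^{-5}e^{-\ell^2}\lesssim r$. The mean satisfies (3.9) by (3.7). The deviation term satisfies it by (3.6), because
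$$\ell^{\kappa+1}(kr)^{s'}\le\ell^{\kappa+1}(kr)^{1/2}\lesssim M_k^{1/2}\quad(k\le1/r),\qquad\ell^{\kappa+1}r^{(d-1)/2}\lesssim1 .$$

For $k>r^{-5}$, (F4) gives $|P_k(x\cdot y)|\lesssim(kr)^{-(d-1)/2}\le r^d$ whenever $r\le d_S(x,y)\le\pi-r$. For each $x\in X$, only boundedly many $y\in X$ violate this condition. By Lemma 2.3(a),
$$\|\mu_k\|_0^2=\frac{M_k}\omega\sum_{x,y\in X}w_xw_yP_k(x\cdot y)\lesssim M_kr^d .$$
This proves (3.9).

**Step 5: proof of (ii).** Choose an integer $L\ge1/r$ with $\log L\lesssim\ell$ and $L^{d/2-s}\le r^{s+d/2}$. Let $\|f\|_s\le1$. The constant part of $f$ contributes $O(r^{2s'})$ to $E_f$. By (F2) and Lemma 2.3(a), the degrees above $L$ contribute $O(L^{d/2-s})$. Both contributions are $O(r^{s+d/2})$, uniformly in $R$.

Equip $V=\bigoplus_{1\le k\le L}\mathbb Y_k$ with the norm $\|\cdot\|_s$. The maps $\pi(R)f=f\circ R$ are orthogonal on $V$. For an operator $T$ on $V$, define the seminorm
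$$\Phi(T)=\max\{\mu(Tf):f\in V,\ \|f\|_s\le1\}.$$
Let $\mathcal T_\alpha$ consist of the averages $\nu(A)^{-1}\int_A\pi(R)\,\nu(dR)$ over Borel sets with $\nu(A)\ge\alpha/2$. If a unit vector $f\in V$ has $\nu(|E_f|>t)>\alpha$, then averaging over one of the sets $\{\pm E_f>t\}$ produces $T\in\mathcal T_\alpha$ with $\Phi(T)>t$. Thus
$$e_{s,\alpha}\le\sup_{T\in\mathcal T_\alpha}\Phi(T)+Cr^{s+d/2}.\tag{3.10}$$

We first bound the mean for a single $T\in\mathcal T_\alpha$. Let $T_k$ be its restriction to $\mathbb Y_k$. Schur orthogonality and Bessel's inequality give $\sum_kM_k\|T_k\|_{\mathrm{HS}}^2\lesssim1/\alpha$. Rotation invariance and (3.1) give $\mathbb E\mu(p)^2=\|p\|_0^2\,\mathbb E\|\mu_k\|_0^2/M_k$ for $p\in\mathbb Y_k$. By (3.7) and $\sigma<2s'$,
$$\mathbb E\Phi(T)^2=\sum_{k=1}^L\frac{\|T_k\|_{\mathrm{HS}}^2\,\mathbb E\|\mu_k\|_0^2}{(1+\lambda_k)^sM_k}\lesssim\frac{r^d}\alpha\max_{k\ge1}\frac{\min\{1,kr\}^{4s'}}{k^{2\sigma}}\lesssim\frac{r^{2s+2d-1}}\alpha.\tag{3.11}$$

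Next we cover $\mathcal T_\alpha$ in operator norm. Let $r^d\le\varepsilon\le1$, and sample $R_1,\dots,R_m$ independently from the set $A$ defining $T$. The matrix Bernstein inequality (Tropp, 2012, Thm. 1.6) shows that $\|m^{-1}\sum_i\pi(R_i)-T\|>\varepsilon/4$ has probability at most $2\dim V\cdot e^{-cm\varepsilon^2}$, with an absolute constant $c>0$. This is less than one for some $m\lesssim\varepsilon^{-2}\ell$.

The generator of a plane rotation has norm at most $L$ on $V$, so $\|\pi(R)-\pi(R')\|\lesssim L\|R-R'\|$. At a further cost of $\varepsilon/4$, we may therefore take the $R_i$ from a fixed set of $e^{O(\ell)}$ rotations. Consequently $\mathcal T_\alpha$ contains an $\varepsilon$-net with at most $\exp(C\varepsilon^{-2}\ell^2)$ elements.

Let $\mathcal N_j$ be such a net for $\varepsilon=2^{-j}$, $0\le j\le j_1$, where $j_1\lesssim\ell$ is least with $2^{-j_1}\le r^{d/2}$. Put $\mathcal N_{-1}=\{0\}$. A *link of level $j$* is a difference $T-T'$ with $T\in\mathcal N_j$, $T'\in\mathcal N_{j-1}$ and $\|T-T'\|\le3\cdot2^{-j}$.

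For each link, apply (3.8) to the image $\mathcal F$ of the unit ball of $V$, with $t=C_12^j\ell$. By (3.6), $[\mathcal F]\lesssim2^{-j}r^{s+d/2}$. For $C_1$ large, a union bound and (3.11) show that on $\Omega_0$, outside an event of probability $O(e^{-\ell^2})$, every link satisfies
$$\Phi(T-T')\lesssim\alpha^{-1/2}r^{s+d-1/2}+\ell^{\kappa+1}r^{s+d/2}.$$

Each element of $\mathcal T_\alpha$ is a sum of $j_1+1$ links and a remainder of norm at most $r^{d/2}$. Theorem 2.2 gives $e_s\lesssim r^s$, so the remainder contributes $O(r^{s+d/2})$. By (3.10),
$$e_{s,\alpha}\lesssim\ell\,\alpha^{-1/2}r^{s+d-1/2}+\ell^{\kappa+2}r^{s+d/2}.\tag{3.12}$$

With probability $1-O(r)$, this holds for all the $O(\ell)$ dyadic values $\alpha\in[r^{2d-1}/2,\,1/2]$. By monotonicity it then holds for all $\alpha\in[r^{2d-1},1)$. For smaller $\alpha$ it follows from $e_{s,\alpha}\le e_s\lesssim r^s$. Taking the minimum of this last bound and (3.12), and using $N\asymp r^{-d}$, proves (ii). □
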